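\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rng}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of Minimal State Dimension in Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a jump linear system (JLS) with unobserved i.i.d.\ switches, Sarkar, Roozbehani and Dahleh define a minimal realization by minimizing the state dimension $n$ first and the number of modes $s_n$ second. We determine how many modes this order of minimization can cost when outputs must be reproduced exactly. If a weakly controllable and weakly observable JLS of dimension $n$ has the same outputs as a JLS with $s$ modes and any dimension, then $s_n\le s^{n^2-n+1}$. For every fixed $n\ge2$ this exponent is exact as $s\to\infty$, even for single--input single--output systems that satisfy all the system assumptions of those authors. For every $n\ge4$ we also construct a JLS with four modes and dimension $2n-2$ whose minimal realization satisfies the same assumptions, has dimension $n$, and needs $2^{\lfloor (n-2)^2/4\rfloor}+2$ modes. Without weak controllability and observability, the worst--case exponent is of order $n^3$.
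\end{abstract}

\section{Introduction}
A jump linear system (JLS) is a linear system whose state matrix is drawn at each step from a finite list of modes. In this paper the draws are independent, identically distributed and hidden from the observer. The size of such a model is measured by two numbers, its state dimension and its number of modes. We ask how much is lost in the second number by minimizing the first.

An LTI system has only the first number, and its least value is the rank of a Hankel matrix~\cite{hk}. This theory extends to systems with observed switching, both deterministic~\cite{pbs} and stochastic~\cite{pv,rouphael}, and it supports estimation when the order is unknown~\cite{srd19}. In these works the set of modes is part of the data, so only the dimension is minimized.

With hidden switching both numbers are free. Westra, Petreczky and Peeters~\cite{westra} discuss a trade--off between them for piecewise linear systems with deterministic switching. Sarkar, Roozbehani and Dahleh~\cite{srd} treat the i.i.d.\ case in two stages. They obtain the least dimension $n$ from the rank of a matrix of output second moments, and then seek the least number of modes $s_n$ in that dimension. They assume mean--square stability, weak controllability, weak observability, and a condition called orthogonal differentiability. We call a JLS with these four properties \emph{regular}. Their paper closes by asking how truncating the state dimension affects the number of modes. We study this dependence for exact realizations of a JLS, where we know of no earlier quantitative bound in either direction.

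Suppose that the data come from a JLS with $s$ modes and arbitrary dimension, and that the minimal realization is $(n,s_n)$. We prove the following.
\begin{itemize}
\item If the $n$--dimensional system is weakly controllable and weakly observable, then $s_n\le s^{n^2-n+1}$. In all cases $s_n\le s^{n^3}$ (Theorem~\ref{upper}).
\item For all $n,s\ge4$ there is a regular system with $s_n=(s-2)^{\lfloor (n-2)^2/4\rfloor}+2$, although $s$ modes suffice in dimension $2n-2$ (Theorem~\ref{four}). For instance, a JLS with $42$ states and $4$ modes can have minimal realization $(22,\,2^{100}+2)$.
\item For each $n\ge2$, the exponent $n^2-n+1$ cannot be lowered, even for regular systems (Theorem~\ref{sharp}). Here $s\to\infty$, and the dimension of the $s$--mode system grows with $s$.
\item Without regularity, the exponent can be as large as $\lfloor (n-1)/3\rfloor^3$ (Theorem~\ref{cubic}).
\end{itemize}
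These lower bounds concern the minimal realization itself, so no better algorithm for the second stage can avoid them. The mechanism is that extra states let a system collect randomness a little at a time. A system of minimal dimension has nowhere to keep that randomness and must draw all of it in one step.

Section~\ref{model} gives the model and the definitions. Section~\ref{setup} describes the systems behind our lower bounds. Section~\ref{results} contains the theorems and their proofs, and Section~\ref{conclusion} lists open questions.

\section{Mathematical Notation}
We write $A'$ for the transpose of $A$, $\mathbf 1$ for the all--ones vector, and $\rng{q}=\{0,\ldots,q-1\}$. The standard basis of $\R^n$ is $e_0,\ldots,e_{n-1}$, and $\cE_i=\mathrm{span}(e_0,\ldots,e_i)$. For vectors $x,z$ put $x\odot z=(xz'+zx')/2$. A string of $k$ digits from $\rng q$ is identified with the element of $\rng{q^k}$ that it represents in base $q$. Logarithms are in base two.

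A \emph{word} $\omega=\omega_1\cdots\omega_L$ is a sequence of modes in time order, and $|\omega|=L$. Its transition matrix $A_\omega$ is the product of these modes with the latest on the left. The empty word has $A_\omega=I$.

\section{System Model}\label{model}
A JLS $\Sigma$ of dimension $n$ is given by
\begin{equation}\label{jls}
x_{k+1}=A_{\theta(k)}x_k+Bu_k,\quad y_k=Cx_k,\quad x_0=0.
\end{equation}
The modes $A_i$ are finitely many distinct real $n\times n$ matrices. The $\theta(k)$ are i.i.d., and every mode has positive probability. If a construction produces equal modes, we merge them.

\begin{definition}\label{equiv}
Two JLS are \emph{equivalent} if, for every deterministic input sequence, their output processes have the same law. They are \emph{output equivalent} if, for every such input and every $T$, they have the same set of possible values of $(y_1,\ldots,y_T)$.
\end{definition}

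\begin{definition}\label{minimal}
The \emph{minimal realization} of $\Sigma$ is the pair $(n,s_n)$, where $n$ is the least dimension of an equivalent JLS and $s_n$ is the least number of modes of an equivalent JLS of dimension $n$.
\end{definition}

Equivalence implies output equivalence. All our results hold with either notion in Definition~\ref{minimal}. The systems that we construct are equivalent, while every bound on a dimension or a number of modes uses only output equivalence.

\begin{remark}\label{reading}
Definition~\ref{minimal} is our formalization of \cite[Def.~6]{srd}, which asks for the fewest modes that describe the output space. Example~3 of~\cite{srd} also suggests a coarser count, in which linear combinations of other modes are discarded. That count is at most $n^2$, but the remaining modes need not generate the same output sequences. We count the modes needed to generate them.
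\end{remark}

For a word $\omega$ of length $L$, let $H_\omega$ be the block lower triangular matrix with blocks
\[
(H_\omega)_{ij}=CA_{\omega_{j+1}\cdots\omega_i}B,\qquad 0\le j\le i\le L.
\]
It maps $(u_0,\ldots,u_L)$ to $(y_1,\ldots,y_{L+1})$ when the modes at times $1,\ldots,L$ spell $\omega$. Let $\cB_\omega$ be the block row of the matrices $A_\nu B$, where $\nu$ runs over the suffixes of $\omega$. Let $\cC_\omega$ be the block column of the matrices $CA_\nu$, where $\nu$ runs over the prefixes. In both cases $\nu$ is listed by increasing length, starting with the empty word. Up to the order of columns,
\begin{equation}\label{sub}
\cC_\mu A_\nu\cB_\sigma\ \text{ is a submatrix of }\ H_{\sigma\nu\mu},
\end{equation}
in a position that depends only on the three lengths.

\begin{definition}
A JLS of dimension $n$ is \emph{weakly controllable} if some $\cB_\sigma$ has rank $n$, and \emph{weakly observable} if some $\cC_\mu$ has rank $n$. It has \emph{full spans} if the columns of all the $A_\sigma B$ span $\R^n$, and so do the rows of all the $CA_\mu$.
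\end{definition}

The first two properties are the algebraic forms of the notions of Ji and Chizeck~\cite{jc} that are assumed in~\cite{srd}. They imply full spans. We keep the conditions apart because the converse fails for singular modes, as in Example~\ref{one} below.

\begin{definition}
A JLS is \emph{orthogonally differentiable} if, for some $T$ and a random word $\omega$ of length $T$, both maps
\begin{equation}\label{od}
X\mapsto\E[\cC_\omega X\cC_\omega'],\qquad X\mapsto\E[\cB_\omega'X\cB_\omega]
\end{equation}
are injective on symmetric matrices. It is \emph{regular} if it is also mean--square stable, weakly controllable and weakly observable.
\end{definition}

Splitting $X$ into its positive and negative parts gives the form used in \cite[Assumption~4]{srd}. (We order the products in $\cB_\omega$ as in the matrix $B_L$ of~\cite{srd}, which maps past inputs to the state.) Injectivity for one $T$ implies injectivity for all larger $T$.

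\begin{remark}\label{scale}
Multiplying all modes by $\rho>0$ multiplies $(H_\omega)_{ij}$ by $\rho^{i-j}$, which amounts to a deterministic rescaling of inputs and outputs. Applied to two systems, it preserves both kinds of equivalence. It therefore preserves minimal realizations. It multiplies $\cB_\omega$ and $\cC_\omega$ by fixed invertible diagonal matrices, so it also preserves the rank conditions and~\eqref{od}. For small $\rho$ every mode is a strict contraction. We therefore ignore stability in the constructions and rescale at the end.
\end{remark}

\section{Constructive Setup}\label{setup}
All our examples have $B=C'=e_0$. The first coordinate of the state is the output $y$. We describe a mode by the new state that it produces, and the input is then added to $y$.

The \emph{tag} of a mode $A$ is the number $CAB$, that is, the coefficient of the old $y$ in the new $y$. Modes with the same tag form a \emph{type}. A mode is \emph{exposed} if it is the only one of its type. The first subdiagonal of $H_\omega$ lists the tags of $\omega$.

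In each system below, the modes named $\mathsf D$ are equally likely and have total probability $\epsilon\in(0,1)$. The other modes are exposed and equally likely. We compare each system with a larger one that has the same types, with the same probabilities. To prove equivalence it then suffices to compare output laws conditionally on the sequence of types.

\begin{example}\label{one}
Let $n\ge3$ and $a=n-2$. On the state $(y;z_0,\ldots,z_a)$ define
\begin{align*}
\mathsf L&:\ (y;\ y,0,\ldots,0),\\
\mathsf S&:\ (2y+z_a;\ 0,z_0,\ldots,z_{a-2},z_{a-1}+z_a),\\
\mathsf D_R&:\ \Big(3y+\sum\nolimits_j(R\bmod 2^j)z_j;\ 0\Big),\quad R\in\rng{2^a}.
\end{align*}
Now add one coordinate $\hat z$, which $\mathsf L$ clears. Replace $\mathsf S$ by two equally likely modes that also add $d\sum_{j<a}2^jz_j$ to $\hat z$, for $d\in\{0,1\}$. Replace all the $\mathsf D_R$ by one mode that sets $y$ to $3y+\hat z$ and clears everything else.

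After the types $\mathsf L\mathsf S^i$, the stored value is in position $j=\min(i,a)$, and $\hat z$ is $z_j$ times a uniform element of $\rng{2^j}$. Different stored values use different bits. Hence the new system, with dimension $n+1$ and four modes, is equivalent to the old one. The modes $\mathsf L,\mathsf S$ give full spans. By Lemma~\ref{rigid} below, with $\sigma=\mathsf L\mathsf S^a$ and $\mu$ empty, the minimal dimension is $n$ and $s_n\ge2^{n-2}$.
\end{example}

Thus one extra state can save exponentially many modes. This example stores only one value at a time, so every $\cB_\omega$ has rank at most two and the system is not regular. The next two systems store many values, but admit them slowly.

\begin{construction}[Two registers]\label{c1}
Let $a,b\ge1$, $q\ge2$ and $n=a+b+2$. On the state $(y;z_0,\ldots,z_a;v_1,\ldots,v_b)$ define
\begin{align*}
\mathsf S&:\ (y+z_a;\ y,z_0,\ldots,z_{a-1};\ v_1,\ldots,v_b),\\
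\mathsf P&:\ (2y;\ v_b,0,\ldots,0;\ z_a,v_1,\ldots,v_{b-1}),\\
\mathsf D_R&:\ \Big(3y+\sum\nolimits_jR_jv_j;\ 0;\ 0\Big),\quad R\in\rng{q^a}^b.
\end{align*}
There are $q^{ab}+2$ modes.
\end{construction}

\begin{construction}[Ring]\label{c2}
Let $n\ge2$ and $m=n-1$. Let $q\ge2$ be a power of two and $Q=q^n$. The state is $(y;z_1,\ldots,z_m)$, and we call $z_j$ cell $j$. Cells that are not mentioned keep their values. Define
\begin{align*}
\mathsf M_0&:\ y\leftarrow 0,\quad z_1\leftarrow y,\\
\mathsf M_j&:\ y\leftarrow jy,\quad z_{j+1}\leftarrow z_j,\quad z_j\leftarrow0\quad(0<j<m),\\
\mathsf M_m&:\ y\leftarrow my+z_m,\quad z_m\leftarrow0,\\
\mathsf D_{c,R}&:\ y\leftarrow(n+c)y,\quad z_j\leftarrow2^{R_j}z_j\ \text{ for all }j,
\end{align*}
where $c\in\rng q$, $R\in\rng Q^m$, and right--hand sides refer to the old state. There are $qQ^m+n=q^{n^2-n+1}+n$ modes.
\end{construction}

In Construction~\ref{c1}, a value needs $a$ shifts before it can enter $v$. A larger system can use those steps to draw its coefficient $R_j$ digit by digit. In Construction~\ref{c2}, each of $n-1$ stored values needs $n$ moves to go around the ring, and $c$ supplies one more digit. This accounts for the exponent $n(n-1)+1$. The difficulty is that a value may be scaled arbitrarily often on its way, while it collects only $n$ digits. Lemma~\ref{split} resolves this.

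The last system hides a whole random matrix and reveals only one linear combination of its entries at a time.

\begin{construction}[Hidden matrix]\label{c3}
Let $n\ge4$, $m=\lfloor(n-1)/3\rfloor$ and $a=n-1-2m\ge m$. Let $q\ge2$ be a power of two, $Q=q^m$ and $\Lambda=\mathrm{diag}(1,\ldots,m)$. The state is $(y;z;v;w)\in\R\times\R^a\times\R^m\times\R^m$. There are six types, with tags $1,\ldots,6$. Each multiplies $y$ by its tag, performs the operation listed, and clears every other coordinate:
\begin{align*}
\mathsf L&:\ z_1\leftarrow y,\\
\mathsf S&:\ z_{j+1}\leftarrow z_j\ (j<a),\quad v\leftarrow z_a\mathbf 1,\\
\mathsf G&:\ v\leftarrow\Lambda v,\quad w\leftarrow\Lambda w,\\
\mathsf J&:\ w\leftarrow v,\\
\mathsf O&:\ \text{add }\mathbf 1'w\text{ to the new }y,\\
\mathsf D_R&:\ w\leftarrow Rv,\qquad R\in\rng Q^{m\times m}.
\end{align*}
\end{construction}

\section{Main Results}\label{results}
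\subsection{Upper bounds}
\begin{lemma}\label{kernels}
Output equivalent systems have the same set $\{H_\omega:|\omega|=L\}$ for every $L$.
\end{lemma}
\begin{proof}
The union of the two sets is finite. Choose an input vector outside the kernels of all nonzero differences of its members. Distinct members give distinct outputs on this input, and the two sets of outputs agree.
\end{proof}

Lemma~\ref{kernels} and~\eqref{sub} show that a weakly controllable and weakly observable JLS has minimal dimension. Indeed, a matrix $\cC_\mu\cB_\sigma$ of rank $n$ factors through the state space of every output equivalent system.

Quadratic bounds on the length of controllable switching sequences are known, see Mason and Girard~\cite{mg}. We include a proof of the version that we need, which has a common input matrix and allows singular modes.

\begin{lemma}\label{short}
A weakly controllable JLS of dimension $n$ has a word $\sigma$ with $|\sigma|\le n(n-1)/2$ and $\mathrm{rank}\,\cB_\sigma=n$. The same holds for weak observability and $\cC_\mu$.
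\end{lemma}
\begin{proof}
We work with row vectors. Put $\cS_0=\{\xi:\xi B=0\}$, which has dimension at most $n-1$. Call a mode $A$ \emph{$k$--safe} if $\xi\mapsto\xi A$ is injective on $\cS_k$, and put
\[
\cS_{k+1}=\{\xi\in\cS_k:\ \xi A\in\cS_k\text{ for all $k$--safe }A\}.
\]
Suppose that $\cS_{k+1}=\cS_k\ne0$. Then each $k$--safe mode maps $\cS_k$ onto itself. Take any word $\omega$, and let $\nu$ be its longest suffix consisting of $k$--safe modes. We have $\cS_k\cB_\nu=0$ and $\cS_kA_\nu=\cS_k$. If $\nu\ne\omega$, the mode $A$ just before $\nu$ is not $k$--safe, so $\xi A_\nu A=0$ for some nonzero $\xi\in\cS_k$. In either case $\cB_\omega$ has a nonzero left null vector. This contradicts weak controllability.

Hence $\dim\cS_k\le n-1-k$ for $0\le k\le n-1$. By construction, every subspace $\cU\subseteq\cS_k$ with $\cU\not\subseteq\cS_{k+1}$ satisfies
\begin{equation}\label{descent}
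\cU A\not\subseteq\cS_k\ \text{ for some mode $A$ injective on }\cS_k.
\end{equation}

We now build a word by prepending modes. Let $\mathcal N_\omega$ be the left null space of $\cB_\omega$. We maintain the property that $A_\omega$ is injective on $\mathcal N_\omega$, which holds for the empty word. Suppose that $d=\dim\mathcal N_\omega\ge1$. The space $\cU=\mathcal N_\omega A_\omega$ has dimension $d$ and lies in $\cS_0$. Its \emph{level} is the largest $k$ with $\cU\subseteq\cS_k$, and $k\le n-1-d$.

Prepend the mode $A$ given by~\eqref{descent}. The new transition matrix $A_\omega A$ is injective on $\mathcal N_\omega$, and the new null space is
\[
\{\xi\in\mathcal N_\omega:\ \xi A_\omega A\in\cS_0\}.
\]
Either its dimension is less than $d$, or $\cU$ is replaced by $\cU A\subseteq\cS_0$, which has a smaller level. So the dimension drops after at most $n-d$ steps. It reaches zero after at most $\sum_{d=1}^{n-1}(n-d)=n(n-1)/2$ steps. Transposition gives the second claim.
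\end{proof}

\begin{theorem}\label{upper}
Let $\Sigma$ have dimension $n\ge1$ and be output equivalent to a JLS with $s$ modes and any dimension.
\begin{enumerate}
\item[(a)] If $\Sigma$ is weakly controllable and weakly observable, it has at most $s^{n^2-n+1}$ modes.
\item[(b)] If $\Sigma$ has full spans, and in particular if its dimension is minimal, it has at most $s^{n^3}$ modes.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{kernels}, $\Sigma$ has at most $s^L$ distinct matrices $H_\omega$ with $|\omega|=L$.

(a) Take $\sigma$ and $\mu$ from Lemma~\ref{short}. The map $A\mapsto\cC_\mu A\cB_\sigma$ is injective. By~\eqref{sub}, distinct modes $A$ give distinct matrices $H_{\sigma A\mu}$. These words have a common length, which is at most $n(n-1)+1$.

(b) The span of the columns of the $A_\sigma B$ with $|\sigma|\le k$ grows strictly with $k$ until it equals $\R^n$. So there is a basis $b_1,\ldots,b_n$ in which $b_j$ is a column of some $A_\sigma B$ with $|\sigma|\le j-1$. Choose a basis of rows $c_1,\ldots,c_n$ from the $CA_\mu$ in the same way. A mode $A$ is determined by the numbers $c_iAb_j$. By~\eqref{sub}, $c_iAb_j$ takes at most $s^{i+j-1}$ values, and $\sum_{i,j}(i+j-1)=n^3$.

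Finally, suppose that a span is not full. Restricting to the reachable span, or taking the quotient by the common kernel of the $CA_\mu$, gives an equivalent JLS of smaller dimension.
\end{proof}

\subsection{Minimality and regularity of the constructions}
The next lemma adapts the Hankel argument for uniqueness of minimal realizations~\cite{hk,pbs} to the exposed modes.

\begin{lemma}\label{rigid}
Let $\Sigma$ be a single--input single--output JLS of dimension $n$ whose exposed modes alone give full spans. Every output equivalent JLS $\tilde\Sigma$ has dimension at least $n$. If its dimension is $n$, then for any words $\sigma,\mu$ of exposed modes, its number of modes is at least
\[
\#\{\cC_\mu A\cB_\sigma:\ A\text{ is a mode of }\Sigma\}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{kernels} with $L=1$, the two systems have the same tags. A \emph{lift} of a word $\omega$ of exposed modes is any word $\tilde\omega$ of $\tilde\Sigma$ with the same sequence of tags. The matrix $\tilde H_{\tilde\omega}$ equals $H_\nu$ for some word $\nu$ of $\Sigma$. Comparing first subdiagonals gives $\nu=\omega$. Therefore
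\begin{equation}\label{lift}
\tilde C\tilde A_{\tilde\mu}\tilde A_{\tilde\sigma}\tilde B=CA_\mu A_\sigma B
\end{equation}
for all words $\sigma,\mu$ of exposed modes and all their lifts.

Choose $n$ words $\sigma_j$ and $n$ words $\mu_i$ of exposed modes such that the matrix $(CA_{\mu_i}A_{\sigma_j}B)$ is nonsingular, and fix lifts of them. By~\eqref{lift}, $\tilde\Sigma$ has dimension at least $n$.

Suppose that the dimension is $n$. Then the rows $\tilde C\tilde A_{\tilde\mu_i}$ form a basis, so~\eqref{lift} shows that $\tilde A_{\tilde\sigma}\tilde B$ depends only on $\sigma$ and not on the lift. In the same way, $\tilde C\tilde A_{\tilde\mu}$ depends only on $\mu$. Hence $\tilde\cB_{\tilde\sigma}$ and $\tilde\cC_{\tilde\mu}$ do not depend on the lifts.

For each mode $A$ of $\Sigma$, Lemma~\ref{kernels} gives $H_{\sigma A\mu}=\tilde H_{\tilde\sigma\tilde A\tilde\mu}$ for some lifts $\tilde\sigma,\tilde\mu$ and some mode $\tilde A$. By~\eqref{sub},
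\[
\cC_\mu A\cB_\sigma=\tilde\cC_{\tilde\mu}\tilde A\tilde\cB_{\tilde\sigma}.
\]
For fixed $\sigma,\mu$ the right side depends only on $\tilde A$.
\end{proof}

Call a finite set of $n\times n$ matrices a \emph{ladder} if the following hold for each $0\le i\le n-2$. Every member $G$ has $Ge_i\in\cE_{i+1}$. Exactly one member, denoted $G_i$, has $G_ie_i\notin\cE_i$. This member satisfies $\mathrm{im}\,G_i+\cE_i=\R^n$.

\begin{lemma}\label{ladder}
If $B=e_0$ and the modes form a ladder, then the JLS is weakly controllable, and the second map in~\eqref{od} is injective for large $T$.
\end{lemma}
\begin{proof}
Let $\cS_k$ now denote the row vectors that annihilate $\cE_k$, so that $\dim\cS_k=n-1-k$. The image condition says that $G_k$ is injective on $\cS_k$. If $\xi\in\cS_k\setminus\cS_{k+1}$, then $\xi G_ke_k\ne0$. Thus~\eqref{descent} holds, and the prepending argument of Lemma~\ref{short} gives weak controllability.

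For a random mode $A$, put $\bar A=\E[A]$ and $\Phi(X)=\E[AXA']$. By independence, the $(i,i+k)$ entry of $\E[\cB_\omega'X\cB_\omega]$ is
\[
\mathrm{tr}\big(X\,\Phi^i(e_0\odot\bar A^ke_0)\big),\qquad i,k\ge0,\ i+k\le T.
\]
Let $\mathcal W$ be the span of all the matrices $\Phi^i(e_0\odot\bar A^ke_0)$. It is invariant under $\Phi$, and it suffices to show that it contains every symmetric matrix.

Let $\mathcal W_i$ be the span of the matrices $e_j\odot x$ with $j\le i$ and $x\in\R^n$. Since $\bar Ae_i\in\cE_{i+1}\setminus\cE_i$ for $i\le n-2$, the vectors $\bar A^ke_0$ span $\R^n$. So $\mathcal W_0\subseteq\mathcal W$. Suppose that $\mathcal W_i\subseteq\mathcal W$ with $i\le n-2$. There is a constant $\kappa\ne0$ such that, for every $x$,
\[
\Phi(e_i\odot x)\equiv\kappa\,e_{i+1}\odot G_ix\pmod{\mathcal W_i}.
\]
Also $e_{i+1}\odot z\in\mathcal W_i$ for $z\in\cE_i$. The image condition now gives $\mathcal W_{i+1}\subseteq\mathcal W$, and induction completes the proof.
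\end{proof}

\begin{lemma}\label{regular}
For sufficiently small $\epsilon$, and after rescaling, Constructions~\ref{c1} and~\ref{c2} are regular. Their minimal realizations are $(n,q^{ab}+2)$ and $(n,q^{n^2-n+1}+n)$ respectively.
\end{lemma}
\begin{proof}
Order the coordinates as listed. In Construction~\ref{c1}, the set $\{\mathsf S,\mathsf P\}$ is a ladder with $G_i=\mathsf S$ for $i\le a$ and $G_i=\mathsf P$ for $i>a$. The image conditions hold because $\mathsf S$ is invertible and $\mathrm{im}\,\mathsf P$ contains all the $v$ directions. Reversing the order of the $z$ coordinates, and separately of the $v$ coordinates, turns $\mathsf S'$ into $\mathsf S$ and $\mathsf P'$ into $\mathsf P$.

In Construction~\ref{c2}, the modes $\mathsf M_0,\ldots,\mathsf M_m$ form a ladder with $G_i=\mathsf M_i$. Indeed, $\mathsf M_ie_i\equiv e_{i+1}$ modulo $\cE_i$, and $\mathsf M_i$ fixes $e_j$ for $j\ge i+2$. Reversing the order of the cells turns $\mathsf M_j'$ into $\mathsf M_{m-j}$, apart from the tag. Tags play no role in the definition of a ladder.

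Apply Lemma~\ref{ladder} to the exposed modes and to their transposes. In both constructions, the exposed modes alone give weak controllability and weak observability, and both maps in~\eqref{od} are injective at $\epsilon=0$ for some $T$. For this $T$ the maps are continuous in $\epsilon$, so they remain injective for small $\epsilon>0$. Remark~\ref{scale} gives stability.

Finally, choose words $\sigma,\mu$ of exposed modes with $\cB_\sigma$ and $\cC_\mu$ of rank $n$. Distinct modes $A$ then give distinct matrices $\cC_\mu A\cB_\sigma$, and Lemma~\ref{rigid} gives minimality.
\end{proof}

\subsection{Equivalent systems with few modes}
\begin{theorem}\label{four}
For all $n\ge4$ and $s\ge4$ there is a regular single--input single--output JLS with minimal realization
\[
\Big(n,\ (s-2)^{\lfloor(n-2)^2/4\rfloor}+2\Big)
\]
that is equivalent to a mean--square stable JLS with dimension $2n-2$ and $s$ modes.
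\end{theorem}
\begin{proof}
Let $\Sigma$ be Construction~\ref{c1} with $q=s-2$, $a=\lfloor(n-2)/2\rfloor$ and $b=\lceil(n-2)/2\rceil$. By Lemma~\ref{regular} and Remark~\ref{scale}, it remains to construct the equivalent system $\hat\Sigma$.

Add coordinates $\hat z_1,\ldots,\hat z_a$ and $\hat v_1,\ldots,\hat v_b$, and use the convention $\hat z_0=0$. The dimension is $n+a+b=2n-2$. The $q+2$ modes are as follows.
\begin{itemize}
\item Type $\mathsf S$ carries a uniform digit $d\in\rng q$. It acts as $\mathsf S$ on the old coordinates, keeps $\hat v$, and sets $\hat z_j\leftarrow q\hat z_{j-1}+dz_{j-1}$ for $1\le j\le a$.
\item Type $\mathsf P$ acts as $\mathsf P$ on the old coordinates, clears $\hat z$, and sets $\hat v\leftarrow(\hat z_a,\hat v_1,\ldots,\hat v_{b-1})$.
\item Type $\mathsf D$ sets $y\leftarrow3y+\sum_j\hat v_j$ and clears everything else.
\end{itemize}

Fix the sequence of types. We attach to each $\mathsf P$ step a number $r\in\rng{q^a}$ such that $\hat z_a=rz_a$ just before that step. If the preceding $a$ steps all have type $\mathsf S$, let $r$ be the number formed by their digits. Otherwise $z_a=\hat z_a=0$, and we draw $r$ uniformly and independently of everything else. Different $\mathsf P$ steps use disjoint digits, so these numbers are independent and uniform.

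Just before a $\mathsf D$ step we have $\hat v_j=R_jv_j$, where $R_j$ is the number attached to the $j$th most recent $\mathsf P$ step since the previous $\mathsf D$ step, or since the start. If there is no such $\mathsf P$ step, then $v_j=\hat v_j=0$, and we draw $R_j$ uniformly and independently. No number is used twice. So the vectors $R$ at the different $\mathsf D$ steps are independent and uniform on $\rng{q^a}^b$.

Run $\Sigma$ with the same types and with these vectors $R$. Its switching has the correct law, and by induction its state equals the old coordinates of $\hat\Sigma$ at all times.
\end{proof}

To reach the exact exponent, we need to generate a finely specified law from one uniform variable and one index with few values. The dyadic decomposition below is in the spirit of Knuth and Yao~\cite{ky}. Let $\mathcal F_Q$ be the finite set of all functions from $\rng Q$ to itself.

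\begin{lemma}\label{split}
Let $K$ and $Q$ be powers of two, and let $h\ge1$ be an integer. There is a random index $\iota$ with at most $2Kh$ values, whose law depends only on $K$ and $h$, with the following property. Let $Z$ take values in $\rng{KQ}$, with probabilities that are multiples of $2^{-h}$. Then there are integers $\beta_i$ and functions $f_i\in\mathcal F_Q$ such that $Z$ has the law of $\beta_\iota+f_\iota(U)$, where $U$ is uniform on $\rng Q$ and independent of $\iota$.
\end{lemma}
\begin{proof}
View $Z$ as a uniform draw from a multiset of $2^h$ integers. Divide $\rng{KQ}$ into $K$ windows of $Q$ consecutive integers. We partition the multiset into blocks, in rounds. If $N\ge4K$ elements remain, a round removes $2K$ blocks of size $t=N/(4K)$, which halves $N$. When at most $2K$ elements remain, each forms its own block. There are at most $h-1$ rounds, hence at most $2Kh$ blocks, and their sizes depend only on $K$ and $h$.

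We claim that each block can be chosen inside one window, with relative frequencies that are multiples of $1/Q$. This is clear for the final singletons. When a block of size $t$ is chosen in a round, at least $2Kt$ elements remain, so some window contains at least $2t$ of them. If $t\le Q$, take any $t$ of these, and note that $t$ divides $Q$. If $t>Q$, group the elements of that window into as many packets of $t/Q$ equal values as possible. Fewer than $Q\cdot t/Q=t$ elements are left over. So there are at least $Q$ packets, and we take $Q$ of them.

A uniform draw from block $i$ thus has the law of $\beta_i+f_i(U)$, where $\beta_i$ is the left end of its window and $f_i\in\mathcal F_Q$. Let $\iota$ select each block with probability proportional to its size.
\end{proof}

\begin{theorem}\label{sharp}
Let $n\ge2$, and let $q\ge2$ be a power of two. There is a regular single--input single--output JLS with minimal realization $(n,\,q^{n^2-n+1}+n)$ that is equivalent to a mean--square stable JLS with at most
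\[
q\big(n+(8n\log q)^{n-1}\big)
\]
modes. Consequently, for regular systems of any fixed dimension $n\ge2$, no bound $s_n\le\mathrm{const}\cdot s^{\alpha}$ holds with $\alpha<n^2-n+1$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be Construction~\ref{c2}. By Lemma~\ref{regular} and Remark~\ref{scale}, we again need only construct $\hat\Sigma$. The last assertion then follows by letting $q\to\infty$.

Let $U,V$ be independent and uniform on $\rng Q$. For each $f\in\mathcal F_Q$, apply Lemma~\ref{split} to $f(U)+V$ with $K=2$ and $2^h=Q^2$. We obtain an index $\iota$ with at most $8n\log q$ values, whose law does not depend on $f$. We also obtain integers $\beta(f,i)$ and functions $g_{f,i}\in\mathcal F_Q$ such that
\begin{equation}\label{step}
\beta(f,\iota)+g_{f,\iota}(U)\ \text{ has the law of }\ f(U)+V.
\end{equation}

The state space of $\hat\Sigma$ has a basis consisting of $e_0$ and vectors $e(j,f,\delta)$, where $1\le j\le m$, $f\in\mathcal F_Q$, and $\delta$ is a string of $j$ digits from $\rng q$. The vectors with first index $j$ make up cell $j$. Every mode multiplies $e_0$ by its tag and fixes the other basis vectors, except as follows.

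Each type $\mathsf M_j$ carries a uniform digit $d\in\rng q$.
\begin{itemize}
\item $\mathsf M_0$ sends $e_0$ to $e(1,0,d)$, where $0$ is the zero function, and annihilates cell $1$.
\item For $0<j<m$, $\mathsf M_j$ sends $e(j,f,\delta)$ to $e(j+1,f,\delta d)$ and annihilates cell $j+1$.
\item $\mathsf M_m$ sends $e(m,f,\delta)$ to $2^{f(\delta d)}e_0$. Here the string $\delta d$ has $n$ digits, so it is an element of $\rng Q$.
\end{itemize}
Each type $\mathsf D_c$ carries independent copies $\iota_1,\ldots,\iota_m$ of $\iota$, and acts by
\[
e(j,f,\delta)\mapsto2^{\beta(f,\iota_j)}\,e(j,g_{f,\iota_j},\delta).
\]
This is a JLS of finite dimension with at most $nq+q(8n\log q)^m$ modes.

Fix the input and the sequence of types. Say that each $\mathsf M_0$ step creates an \emph{item} in cell $1$. For $0<j<m$, an $\mathsf M_j$ step transfers the item in cell $j$, if there is one, to cell $j+1$. In both cases the previous occupant of the target cell is discarded. An $\mathsf M_m$ step \emph{returns} the item in cell $m$, if there is one. The types alone determine the itinerary of every item, and a cell without an item holds zero in both systems.

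Let $\tau_t$ be the tag at time $t$. In both systems $y_{t+1}=\tau_ty_t+u_t$, unless an item is returned at time $t$. If that item was created at time $t_0$, then
\begin{equation}\label{return}
y_{t+1}=\tau_ty_t+u_t+2^{E}y_{t_0}
\end{equation}
for a random exponent $E$ attached to the item. In each system, different items use disjoint sets of independent draws. Their exponents are therefore independent, and it suffices to compare the law of a single exponent.

Suppose that the item is present during $k$ steps of the types $\mathsf D_c$. In $\Sigma$ we have $E=V_1+\cdots+V_k$, a sum of independent copies of $V$. In $\hat\Sigma$, the $n$ digits collected by the item form a uniform $U\in\rng Q$. The item also receives indices $\iota^{(1)},\ldots,\iota^{(k)}$, which are independent of each other and of $U$. Put $f_0=0$ and $f_l=g_{f_{l-1},\iota^{(l)}}$. Then the exponent is
\[
E_k=\sum_{l=1}^k\beta(f_{l-1},\iota^{(l)})+f_k(U).
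\]
Condition on $\iota^{(1)},\ldots,\iota^{(k-1)}$ and apply~\eqref{step} with $f=f_{k-1}$. This shows that $E_k$ has the law of $E_{k-1}+V$, with $V$ independent of $E_{k-1}$. Since $E_0=0$, induction shows that $E_k$ has the law of $V_1+\cdots+V_k$. By~\eqref{return}, the two output processes have the same law.
\end{proof}

\begin{theorem}\label{cubic}
Let $n\ge4$ and $m=\lfloor(n-1)/3\rfloor$. For every sufficiently large power of two $q$, there is a mean--square stable single--input single--output JLS with at most $3q$ modes whose minimal realization $(n,s_n)$ has $s_n\ge q^{m^3}$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be Construction~\ref{c3}. The vectors $\Lambda^i\mathbf 1$ span $\R^m$. Starting from $e_0$, the modes $\mathsf L,\mathsf S,\mathsf G,\mathsf J$ therefore generate the $z$, $v$ and $w$ directions in turn. Starting from the functional $y$, the modes $\mathsf O,\mathsf G,\mathsf J,\mathsf S$ generate the $w$, $v$ and $z$ functionals in turn. So the exposed modes give full spans.

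A value loaded by $\mathsf L$ comes back to $y$ only along a consecutive string of types
\[
\mathsf L\mathsf S^a\mathsf G^i\mathsf J\mathsf G^j\mathsf O\quad\text{or}\quad\mathsf L\mathsf S^a\mathsf G^i\mathsf D\mathsf G^j\mathsf O.
\]
We call such a string an \emph{episode}. Different episodes occupy disjoint times. The value comes back multiplied by
\[
\gamma_{ij}(R)=\mathbf 1'\Lambda^jR\Lambda^i\mathbf 1,
\]
where $R=I$ in the first case and $R$ is uniform in the second.

Let $\Delta\ne0$ be a difference of two matrices in $\rng Q^{m\times m}$. The eigenvalues of $\Lambda$ are positive and distinct, so $\Delta\Lambda^i\mathbf 1\ne0$ for all large $i$. Fix one $i$ that works for all the finitely many $\Delta$. For the same reason, $\gamma_{ij}(\Delta)\ne0$ for all these $\Delta$ once $j$ is large. Put $\sigma=\mathsf L\mathsf S^a\mathsf G^i$ and $\mu=\mathsf G^j\mathsf O$. Then $CA_\mu\mathsf D_RA_\sigma B$ equals $\gamma_{ij}(R)$ plus a constant, so it takes $Q^{m^2}=q^{m^3}$ values. By Lemma~\ref{rigid}, the minimal dimension is $n$ and $s_n\ge q^{m^3}$.

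It remains to construct an equivalent $\hat\Sigma$ with few modes. Put $\ell=m^3$, and fix a power of two $K\ge m^{\ell+2}$. If $i+j<\ell$ and $R$ is uniform, then $\gamma_{ij}(R)$ lies in $\rng{KQ}$ and its probabilities are multiples of $q^{-\ell}$. Lemma~\ref{split} represents its law as $\beta^{ij}_\iota+f^{ij}_\iota(U)$. The index $\iota$ has the same law for all these $i,j$, and has at most $2K\ell\log q$ values.

In $\hat\Sigma$, types $\mathsf S$ and $\mathsf G$ carry a uniform digit from $\rng q$, and type $\mathsf O$ carries a copy of $\iota$. The other three types have one mode each. The number of modes is at most $2q+3+2K\ell\log q$, which is at most $3q$ for large $q$.

The \emph{record} of an unfinished episode consists of its number of $\mathsf S$ steps, which of $\mathsf J,\mathsf D$ has occurred if either has, the counts $\min(i,\ell)$ and $\min(j,\ell)$, and its digits up to the first $\ell$. There are finitely many records. The current record and mode determine whether the episode continues, and also the next record. The state of $\hat\Sigma$ consists of $y$ and one block $(\zeta,W)\in\R\times\R^{m\times m}$ for each record.

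Every mode multiplies $y$ by its tag. Type $\mathsf L$ clears all blocks and writes $(y,y\mathbf 1\mathbf 1')$, with the old $y$, in the block of the initial record. Any other mode transfers the content of a block to the block of the next record if the episode continues and remains unfinished, and otherwise discards it. In a transfer, $\mathsf G$ replaces $W$ by $W\Lambda$ before the $\mathsf J$ or $\mathsf D$ step, and by $\Lambda W$ after it. These maps are linear, and at most one block is nonzero at any time.

When $\mathsf O$ completes an episode, $\zeta$ is the loaded value and $W=\zeta\Lambda^j\mathbf 1\mathbf 1'\Lambda^i$. The mode then adds to $y$ the following linear function of the block.
\begin{itemize}
\item After $\mathsf J$, it adds $\mathrm{tr}\,W=\gamma_{ij}(I)\zeta$.
\item After $\mathsf D$ with $i+j\ge\ell$, it adds $\mathrm{tr}(R'W)=\gamma_{ij}(R)\zeta$, where the $\ell$ recorded digits encode $R$.
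\item After $\mathsf D$ with $i+j<\ell$, it adds $(\beta^{ij}_\iota+f^{ij}_\iota(U))\zeta$, where the first $m$ digits encode $U$.
\end{itemize}
The record and $\iota$ determine which case applies and all the coefficients. Given the types, the gains of different episodes are independent and have the same laws as in $\Sigma$. Hence the systems are equivalent, and Remark~\ref{scale} gives stability.
\end{proof}

Theorems~\ref{upper}(a) and~\ref{sharp} identify the worst--case exponent for regular systems as exactly $n^2-n+1$. Theorems~\ref{upper}(b) and~\ref{cubic} place the unrestricted exponent between $\lfloor(n-1)/3\rfloor^3$ and $n^3$. In particular, full spans cannot replace weak controllability and observability in Theorem~\ref{upper}(a). Theorem~\ref{four} also limits the second stage of~\cite{srd}, which returns the rank of an $n^2\times n^2$ matrix. For $n\ge7$, no such rank can equal the $s_n$ of Theorem~\ref{four}, although the system is regular and four modes generate its data.

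\section{Conclusion}\label{conclusion}
We measured the cost of minimizing the state dimension of a JLS before its number of modes. For weakly controllable and weakly observable systems, the number of modes can be raised to a power approaching $n^2-n+1$, and to no higher power. For some regular systems, fewer than $n$ additional states reduce $2^{\Omega(n^2)}$ modes to four. A procedure that seeks a small exact model must therefore consider dimensions above the one given by the rank test.

Several questions remain. Theorem~\ref{four} does not cover $s=2$ or $s=3$. The system $\hat\Sigma$ in Theorem~\ref{sharp} is very large, and we do not know the exact exponent when the number of additional states is limited. The constant in the cubic exponent is also open. Finally, our lower bounds concern exact realization. It would be useful to know how much of the gap survives when a small error in the output law is allowed.

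\begin{thebibliography}{10}
\bibitem{srd} T.~Sarkar, M.~Roozbehani and M.~A. Dahleh, ``Minimal realization problems for jump linear systems,'' in \emph{IEEE Conference on Decision and Control}, 2018. arXiv:1809.05948.
\bibitem{hk} B.~L. Ho and R.~E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \emph{Regelungstechnik}, vol.~14, 1966.
\bibitem{pbs} M.~Petreczky, L.~Bako and J.~H. van Schuppen, ``Realization theory of discrete-time linear switched systems,'' \emph{Automatica}, vol.~49, 2013. arXiv:1103.1343.
\bibitem{pv} M.~Petreczky and R.~Vidal, ``Realization theory of stochastic jump-Markov linear systems,'' arXiv:1412.5020, 2014.
\bibitem{rouphael} E.~Rouphael, M.~Mejari, M.~Petreczky and L.~Belkoura, ``Minimal covariance realization and system identification algorithm for a class of stochastic linear switched systems with i.i.d.\ switching,'' arXiv:2403.14259, 2024.
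\bibitem{srd19} T.~Sarkar, A.~Rakhlin and M.~A. Dahleh, ``Data driven estimation of stochastic switched linear systems of unknown order,'' arXiv:1909.04617, 2019.
\bibitem{westra} R.~L. Westra, M.~Petreczky and R.~L.~M. Peeters, ``Identification of piecewise linear models of complex dynamical systems,'' arXiv:1103.4756, 2011.
\bibitem{jc} Y.~Ji and H.~J. Chizeck, ``Controllability, observability and discrete-time Markovian jump linear quadratic control,'' \emph{International Journal of Control}, vol.~48, 1988.
\bibitem{mg} P.~Mason and A.~Girard, ``Controllable sequences of minimal length for discrete-time switched linear control systems,'' arXiv:2507.04731, 2025.
\bibitem{ky} D.~E. Knuth and A.~C. Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press, 1976.
\end{thebibliography}
\end{document}
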